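# A Diagonal Scaling Criterion and Exact Worst-Case Rates for the Mixed-Type Splitting Method for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixed-type splitting (MTS) method for $Ax-B|x|=b$, where $A$ is a nonsingular $M$-matrix of order $n$. The convergence theorem of Fakharzadeh and Shams requires $\rho(A^{-1}|B|)<1$. We replace this spectral radius by a number $\mu(A,B)$, the product of the spectral norms of $A^{-1}$ and $B$ under optimal diagonal scaling. The new number is never larger, and it can be smaller by the factor $\sqrt n$. For irreducible $A$ it is strictly smaller unless $B$ can be made nonnegative by changing signs of rows and columns. In particular, the method converges for all admissible auxiliary matrices whenever $\sigma_{\max}(B)<\sigma_{\min}(A)$. The condition $\mu(A,B)<1$ is necessary and sufficient for convergence on the family of Hadamard products of $B$ with contractive Schur multipliers. On this family we find the exact worst-case convergence factor and compare it with those of the under-relaxed AOR and SOR methods. Among convex conditions on $B$ that are invariant under sign changes, the criterion is optimal up to Grothendieck's constant.

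**AMS Subject Classification:** 65H10; 65F10; 15A60.

**Keywords and Phrases:** Absolute value equations, mixed-type splitting method, $M$-matrix, diagonal scaling, Schur multiplier, Grothendieck's inequality.

## 1 Introduction and background

We consider the absolute value equation (AVE)

$$Ax-B|x|=b, \tag{1}$$

where $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ are given and $|\cdot|$ acts entrywise. This equation was introduced by Rohn [16], and solving it is NP-hard in general [12]. A standard sufficient condition for unique solvability is $\sigma_{\max}(B)<\sigma_{\min}(A)$ [19].

Every splitting $A=M-N$ with $M$ nonsingular yields an iteration

$$Mx^{(k+1)}=Nx^{(k)}+B|x^{(k)}|+b,\qquad k=0,1,2,\dots \tag{2}$$

Fakharzadeh and Shams [5] proposed the mixed-type splitting (MTS), in which $M$ is lower triangular and depends on two auxiliary matrices. For an $M$-matrix $A$, they proved [5, Theorem 5.5] that the method converges if

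$$\rho(T)<1,\qquad T=M^{-1}N+M^{-1}|B|. \tag{3}$$

They also compared $\rho(T)$ with the corresponding bounds for the AOR and SOR methods [5, Theorems 5.7 and 5.8]. Their analysis rests on Li's condition [8] for a general splitting,

$$\rho\big(|M^{-1}N|+|M^{-1}B|\big)<1. \tag{4}$$

Zhou, Wu and Li [20] proved convergence of (2) when $\|M^{-1}\|_2(\|N\|_2+\|B\|_2)<1$. In [9, Corollary 3.4] and [10, Corollary 3], this was weakened to

$$\|M^{-1}N\|_2+\|M^{-1}B\|_2<1. \tag{5}$$

For a Gauss–Seidel method that also splits $B$, Luo et al. [11, Theorem 3.2] use a condition which, for an $M$-matrix $A$, is equivalent to (3).

Conditions (3) and (4) discard the signs of $B$ or $M^{-1}B$. Condition (5) keeps them, but it fails even for $B=0$ when $\|M^{-1}N\|_2\ge1$. In this paper we avoid both losses by using

$$\mu(A,B)=\inf_{V,W}\ \|VA^{-1}W^{-1}\|_2\,\|WBV^{-1}\|_2, \tag{6}$$

where $V$ and $W$ range over the diagonal matrices with positive diagonal. For an $M$-matrix $A$ we prove the following.

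- The MTS method converges for all admissible auxiliary matrices if $\mu(A,B)<1$ (Theorem 5.3). This follows from (3), and also from $\|A^{-1}\|_p\|B\|_p<1$ for any $p\in[1,\infty]$. A version for a fixed splitting contains (3), (4) and (5) (Corollary 5.5).
- The condition is necessary and sufficient for convergence on the family $\mathcal S(B)$ of Hadamard products of $B$ with contractive Schur multipliers. We determine the worst-case convergence factor on $\mathcal S(B)$ exactly (Theorem 5.2), and show that it is monotone in the auxiliary matrices when $\mu(A,B)<1$ (Theorem 5.7).
- If (1) is always solvable on a convex, sign-invariant set of matrices $B$, then the method converges on that set multiplied by $0.56$. This fails in general for every factor above $1/\sqrt2$ (Theorem 5.9).

The necessity statement concerns the family $\mathcal S(B)$, not each individual $B$. For $B\ge0$, including $B=I$, condition (3) is already necessary for convergence for all $b$, so there is no gain in that case.

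Several ideas come from other fields. The quantity (6) is a diagonal scaling bound of the kind used for the structured singular value [13], and such bounds are known to become exact on enlarged perturbation classes [2]. The robust stability of a positive linear system is governed by its static gain [4, 6]. Our Lemma 5.1 is a version of the bounded real lemma for positive systems [15, 17]. The use of Grothendieck's inequality to produce weighted Euclidean norms appears in [7]. Our contribution is the resulting convergence theory for (2), in particular the converse, the exact rate, and the comparison and optimality theorems.

Section 2 collects the tools, and Section 3 recalls the MTS method. Section 4 studies $\mu(A,B)$. Section 5 contains the convergence and comparison theorems. Examples are given in Section 6 and concluding remarks in Section 7.

## 2 Preliminaries

Inequalities between vectors or matrices are entrywise, while $X\prec Y$ means that $Y-X$ is symmetric positive definite. Squares and quotients of vectors are also entrywise. The symbol $\circ$ denotes the Hadamard product, and $\mathbf 1$ is the vector of ones. A *signature matrix* is a diagonal matrix with diagonal entries $\pm1$.

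We use two standard facts [3]. If $Z\ge0$, then $\rho(Z)$ is an eigenvalue of $Z$ with a nonnegative eigenvector. If $|Y|\le Z$, then $\rho(Y)\le\rho(Z)$.

**Definition 2.1.** A nonsingular matrix $A$ is an *$M$-matrix* if its off-diagonal entries are nonpositive and $A^{-1}\ge0$. A splitting $A=M-N$ is *regular* if $M^{-1}\ge0$ and $N\ge0$.

An irreducible $M$-matrix satisfies $A^{-1}>0$ [3].

**Theorem 2.2** ([18]). *Let $A=M-N$ be a regular splitting. Then $\rho(M^{-1}N)<1$ if and only if $A$ is nonsingular and $A^{-1}\ge0$. In that case*

$$\rho(M^{-1}N)=\frac{\rho(A^{-1}N)}{1+\rho(A^{-1}N)}.$$

**Definition 2.3.** Let $\mathcal G$ be the set of $n\times n$ matrices $\Gamma=(\langle u_i,v_j\rangle)$, where $u_1,\dots,u_n,v_1,\dots,v_n$ lie in the unit ball of a Euclidean space. Put

$$\mathcal S(B)=\{B\circ\Gamma:\ \Gamma\in\mathcal G\}.$$

The elements of $\mathcal G$ are the contractive Schur multipliers [14]. Dimension $2n$ suffices in the definition, so $\mathcal S(B)$ is compact. It contains $S_1BS_2$ for all signature matrices $S_1,S_2$, and in particular $B$ itself. If $C\in\mathcal S(B)$, then $|C|\le|B|$, $C^T\in\mathcal S(B^T)$, and $tC\in\mathcal S(B)$ for $|t|\le1$.

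The following lemma is classical; see [1].

**Lemma 2.4.** *Let $C\in\mathcal S(B)$ and $1\le p\le\infty$. Then $\|WCV^{-1}\|_p\le\|WBV^{-1}\|_p$ for all positive diagonal $V,W$.*

**Proof.** Since $W(B\circ\Gamma)V^{-1}=(WBV^{-1})\circ\Gamma$, we may take $V=W=I$. For $p=\infty$, use $|C|\le|B|$.

For $p<\infty$, let $g$ be a standard Gaussian vector, so that $\mathbb E|\langle g,v\rangle|^p=c_p\|v\|_2^p$ with $c_p>0$. Since $|(Cx)_i|\le\|\sum_jb_{ij}x_jv_j\|_2$, we have

$$c_p\|Cx\|_p^p\le\mathbb E\sum_i\Big|\sum_jb_{ij}x_j\langle g,v_j\rangle\Big|^p\le\|B\|_p^p\,\mathbb E\sum_j|x_j\langle g,v_j\rangle|^p\le c_p\|B\|_p^p\|x\|_p^p.\qquad\square$$

**Theorem 2.5** (Grothendieck; see [14]). *There is a least constant $K_G$ such that, for every $n$ and every $B\in\mathbb R^{n\times n}$,*

$$\max_{C\in\mathcal S(B)}\mathbf 1^TC\mathbf 1\le K_G\|B\|_{\infty\to1},\qquad\text{where } \|B\|_{\infty\to1}=\max_{s,t\in\{\pm1\}^n}s^TBt.$$

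*It satisfies $K_G<1.783$. In dual form, the inequality states that $\mathcal G\subseteq K_G\operatorname{conv}\{st^T:s,t\in\{\pm1\}^n\}$.*

## 3 Brief description of the MTS method

Write the $M$-matrix $A$ as $A=D-L-U$, with $D$ diagonal, $L\ge0$ strictly lower triangular and $U\ge0$ strictly upper triangular. We call $(D_1,L_1)$ *admissible* if $D_1\ge0$ is diagonal and $0\le L_1\le L$. The mixed-type splitting is

$$M=D+D_1+L_1-L,\qquad N=D_1+L_1+U. \tag{7}$$

**Algorithm 1** ([5]). Choose $x^{(0)}\in\mathbb R^n$ and an admissible pair $(D_1,L_1)$. Generate $x^{(1)},x^{(2)},\dots$ from (2), with $M$ and $N$ given by (7).

For $0\le r\le\omega\le1$ and $\omega>0$, the admissible pair

$$D_1=\Big(\frac1\omega-1\Big)D,\qquad L_1=\Big(1-\frac r\omega\Big)L \tag{8}$$

gives the AOR method. The SOR method is the case $r=\omega$, and the Gauss–Seidel method is the case $r=\omega=1$.

The matrix $M$ in (7) is triangular, with positive diagonal and nonpositive off-diagonal entries. Hence (7) is a regular splitting, which is the only property of it that we need.

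For a regular splitting of a matrix with $A^{-1}\ge0$, put $\rho_0=\rho(M^{-1}N)<1$. For $\lambda>\rho_0$ we have

$$K_\lambda:=(\lambda M-N)^{-1}=\sum_{k\ge0}\lambda^{-k-1}(M^{-1}N)^kM^{-1}\ge0. \tag{9}$$

## 4 Properties of the new convergence parameter

We first express the infimum (6) as a maximum. The signs of the extremal vector are essential, because they make the absolute value in (2) act linearly on it.

**Lemma 4.1.** *Let $A^{-1}\ge0$ and $\mu=\mu(A,B)$. Then*

$$\mu=\max_{C\in\mathcal S(B)}\rho(A^{-1}C). \tag{10}$$

*If $\mu>0$, there are $C\in\mathcal S(B)$ and a nonzero vector $\xi\ge0$ such that $C\xi\ge0$ and $A^{-1}C\xi=\mu\xi$.*

**Proof.** Put $K=A^{-1}$. For $C\in\mathcal S(B)$, Lemma 2.4 gives

$$\rho(KC)\le\|VKW^{-1}\|_2\|WBV^{-1}\|_2,$$

so $\rho(KC)\le\mu$. It remains to prove the last assertion. By scaling $B$, we may assume $\mu=1$.

Consider the convex cone of pairs

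$$(P-B^TQB,\ Q-K^TPK),\qquad P,Q\ge0\text{ diagonal}.$$

Suppose both matrices in such a pair were positive definite. Then so would be $P$ and $Q$, and the choice $V=P^{1/2}$, $W=Q^{1/2}$ would make both norms in (6) less than one. This contradicts $\mu=1$.

The cone can therefore be separated from the open cone of positive definite pairs. Thus there are positive semidefinite matrices $X,Y$, not both zero, with

$$\operatorname{tr}X(P-B^TQB)+\operatorname{tr}Y(Q-K^TPK)\le0$$

for all diagonal $P,Q\ge0$. Equivalently,

$$X_{jj}\le(KYK^T)_{jj},\qquad Y_{ii}\le(BXB^T)_{ii}\qquad\text{for all }i,j. \tag{11}$$

In particular $X\ne0$, since otherwise $Y=0$ as well.

Write $X$ as the Gram matrix of vectors $f_1,\dots,f_n$, and set

$$\hat f_i=\sum_jb_{ij}f_j,\qquad\eta_i=\|\hat f_i\|_2,\qquad\xi=K\eta.$$

By (11), $Y_{ii}\le\eta_i^2$, and hence $|Y_{il}|\le\eta_i\eta_l$. Since $K\ge0$, the first inequality in (11) gives $\|f_j\|_2\le\xi_j$. In particular $\xi\ne0$.

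Put $u_i=\hat f_i/\eta_i$ and $v_j=f_j/\xi_j$, taking the zero vector when a denominator vanishes. These vectors define some $\Gamma\in\mathcal G$. For $C=B\circ\Gamma$,

$$(C\xi)_i=\Big\langle u_i,\sum_jb_{ij}f_j\Big\rangle=\eta_i.$$

Hence $C\xi=\eta\ge0$ and $KC\xi=\xi$. $\square$

**Theorem 4.2.** *Let $A^{-1}\ge0$. Then:*

*i) $\mu(A,B)\le\|A^{-1}\|_p\|B\|_p$ for every $p\in[1,\infty]$.*

*ii) $\mu(A,B)\le\rho(A^{-1}|B|)\le\sqrt n\,\mu(A,B)$.*

*iii) If $A^{-1}>0$, then $\mu(A,B)=\rho(A^{-1}|B|)$ if and only if $B=S_1|B|S_2$ for some signature matrices $S_1,S_2$.*

*iv) For every regular splitting of $A$, condition (3) is equivalent to $\rho(A^{-1}|B|)<1$.*

**Proof.** i) Combine (10) and Lemma 2.4.

ii) The first inequality follows from (10), because $|A^{-1}C|\le A^{-1}|B|$. For the second, use

$$\rho(A^{-1}|B|)\le\|VA^{-1}W^{-1}\|_2\,\big\|\,|WBV^{-1}|\,\big\|_2$$

together with $\|\,|Z|\,\|_2\le\|Z\|_F\le\sqrt n\|Z\|_2$.

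iii) If $B=S_1|B|S_2$, then $|B|\in\mathcal S(B)$, and equality follows from (10) and ii).

Conversely, suppose that equality holds and $B\ne0$. Then $\mu=\rho(A^{-1}|B|)>0$. Take $C=B\circ\Gamma$ and $\xi$ from Lemma 4.1. The vector $C\xi$ is nonnegative and nonzero, so $\xi>0$. For a nonnegative left Perron vector $w$ of $A^{-1}|B|$ we obtain

$$w^TA^{-1}(|B|-C)\xi=0.$$

As $w^TA^{-1}>0$ and $|B|-C\ge0$, this forces $C=|B|$. Thus $u_i=\operatorname{sign}(b_{ij})v_j\ne0$ whenever $b_{ij}\ne0$.

Choose a vector $g$ that is not orthogonal to any nonzero $u_i$ or $v_j$. The signs of $\langle g,u_i\rangle$ and $\langle g,v_j\rangle$, with zeros replaced by $1$, give the diagonals of $S_1$ and $S_2$.

iv) The pairs $(M,N+|B|)$ and $(A,|B|)$ are regular splittings of the same matrix $A-|B|$. Apply Theorem 2.2. $\square$

## 5 Convergence analysis and theoretical comparisons

Unless stated otherwise, $A^{-1}\ge0$ and $A=M-N$ is a regular splitting. This includes Algorithm 1 for every $M$-matrix $A$.

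**Lemma 5.1.** *Let $\lambda>\rho_0$ and $\mu(\lambda M-N,B)<1$. Then there is a norm $\|e\|_*=(\sum_j\pi_je_j^2)^{1/2}$, with all $\pi_j>0$, that has the following property. If $C\in\mathcal S(B)$ and $d,e,f\in\mathbb R^n$ satisfy*

$$|d|\le|e|,\qquad|f|\le M^{-1}\big(N|e|+|Cd|\big),$$

*then $\|f\|_*\le\lambda\|e\|_*$.*

**Proof.** After multiplying $W$ by a scalar, we can choose $V,W$ such that $R=VK_\lambda W^{-1}$ and $WBV^{-1}$ both have spectral norm less than one. By (9), $R\ge0$.

The nonnegative matrix $Z=\begin{pmatrix}0&R\\R^T&0\end{pmatrix}$ has spectral radius $\|R\|_2<1$. The two blocks $\alpha,\beta$ of $(I-Z)^{-1}\mathbf 1$ are therefore positive, and they satisfy $R\beta\le\alpha$ and $R^T\alpha\le\beta$. Define

$$y=W^{-1}\beta,\qquad s=V\alpha,\qquad h=K_\lambda y,\qquad w=K_\lambda^Ts.$$

These vectors are positive, because $K_\lambda$ is nonnegative and nonsingular. The inequalities for $\alpha$ and $\beta$ become

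$$V_{jj}^2\le s_j/h_j,\qquad w_i/y_i\le W_{ii}^2.$$

With $g=Cd$, Lemma 2.4 now gives

$$w^T(g^2/y)\le\|WCd\|_2^2\le\|Vd\|_2^2\le s^T(e^2/h). \tag{12}$$

Put $z=M^Tw$. The definitions of $h$ and $w$ yield

$$M^{-1}(Nh+y)=\lambda h,\qquad\lambda z=N^Tw+s>0.$$

Apply the Cauchy–Schwarz inequality in each row of $|f|\le M^{-1}N|e|+M^{-1}|g|$, with weights $h$ in the first term and $y$ in the second. By the first identity above,

$$f^2/h\le\lambda M^{-1}\big(N(e^2/h)+g^2/y\big).$$

Multiply on the left by the positive row vector $z^T=w^TM$ and use (12):

$$z^T(f^2/h)\le\lambda\,(N^Tw+s)^T(e^2/h)=\lambda^2z^T(e^2/h).$$

This proves the lemma with $\pi=z/h$. $\square$

For the next results, define

$$F_C(x)=M^{-1}(Nx+C|x|+b),\qquad q=\max_{C\in\mathcal S(B)}\rho\big(M^{-1}(N+C)\big). \tag{13}$$

The map $F_B$ is one step of (2). We show that $q$, although defined through linear maps, is the exact worst-case factor of the nonlinear iteration on $\mathcal S(B)$.

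**Theorem 5.2.** *Let $A^{-1}\ge0$ and let $A=M-N$ be a regular splitting. Then:*

*i) For every $\lambda>q$ there is a weighted Euclidean norm such that*

$$\|F_C(x)-F_C(x')\|_*\le\lambda\|x-x'\|_*$$

*for all $C\in\mathcal S(B)$ and all $b,x,x'\in\mathbb R^n$.*

*ii) There are $C\in\mathcal S(B)$ and a nonzero $\xi\ge0$ with $C\xi\ge0$ and $(N+C)\xi=qM\xi$. For $b=0$, the iterates of $F_C$ starting at $\xi$ are exactly $q^k\xi$.*

*iii) For $\lambda>\rho_0$, we have $q<\lambda$ if and only if $\mu(\lambda M-N,B)<1$.*

**Proof.** Let $\Lambda$ be the set of all $\lambda\ge0$ for which there are $C\in\mathcal S(B)$ and a unit vector $\xi\ge0$ with

$$C\xi\ge0,\qquad(N+C)\xi=\lambda M\xi.$$

Taking $C=0$ shows that $\rho_0\in\Lambda$. The set $\Lambda$ lies in $[0,q]$, and it is closed because $\mathcal S(B)$ is compact. Put $q_0=\max\Lambda$.

Suppose that $\lambda>\rho_0$ and $m=\mu(\lambda M-N,B)\ge1$. By (9), Lemma 4.1 applies to $\lambda M-N$. It gives $C$ and $\xi$ of the required signs with $(\lambda M-N)\xi=(C/m)\xi$. Since $C/m\in\mathcal S(B)$, we get $\lambda\in\Lambda$. Consequently,

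$$\mu(\lambda M-N,B)<1\qquad\text{for every }\lambda>q_0. \tag{14}$$

For such $\lambda$, Lemma 5.1 with $d=e$ shows that every matrix $M^{-1}(N+C)$ has induced norm at most $\lambda$. Hence $q\le\lambda$ for all $\lambda>q_0$, and so $q=q_0$. This proves ii).

Part i) follows from (14) and Lemma 5.1, with

$$e=x-x',\qquad d=|x|-|x'|,\qquad f=F_C(x)-F_C(x').$$

One direction of iii) is (14). Conversely, let $\mu(\lambda M-N,B)<1$. Fix $V,W$ for which the product in (6) is less than one. By continuity, the same $V,W$ work for some $\lambda'\in(\rho_0,\lambda)$. Lemma 5.1 then gives $q\le\lambda'<\lambda$. $\square$

We can now state the main result.

**Theorem 5.3.** *Let $A$ be an $M$-matrix, let $B\in\mathbb R^{n\times n}$, and let $(D_1,L_1)$ be any admissible pair. The following statements are equivalent.*

*a) $\mu(A,B)<1$.*

*b) There are positive diagonal matrices $P,Q$ with $B^TQB\prec P\prec A^TQA$.*

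*c) For every $C\in\mathcal S(B)$, every $b$ and every $x^{(0)}$, Algorithm 1 applied to $Ax-C|x|=b$ converges.*

*d) For every $C\in\mathcal S(B)$, the equation $Ax-C|x|=\mathbf 1$ has a solution.*

*If these statements hold, then each equation in c), including (1), has a unique solution $x^*$, and*

$$\limsup_{k\to\infty}\|x^{(k)}-x^*\|_2^{1/k}\le q<1.$$

*Equality with $q$ holds for some $C\in\mathcal S(B)$, $b$ and $x^{(0)}$.*

**Proof.** With $P=V^2$ and $Q=W^2$, the two inequalities in b) say that the two norms in (6) are less than one. Since $W$ may be multiplied by a scalar, a) and b) are equivalent.

Assume a). Theorem 5.2 iii) with $\lambda=1$ gives $q<1$. By part i) of that theorem, $F_C$ is a contraction with factor $\lambda$ in a suitable norm, for each $\lambda\in(q,1)$. Its fixed points are the solutions of $Ax-C|x|=b$. Banach's theorem gives c), uniqueness and the bound on the rate. Part ii) gives the equality case.

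The limit of a convergent iteration solves the equation, so c) implies d).

Finally, suppose that $\mu=\mu(A,B)\ge1$. Transposing the matrices in (6) shows that $\mu(A^T,B^T)=\mu$. Apply Lemma 4.1 to $(A^T,B^T)$ and divide the resulting matrix by $\mu$. We obtain $C\in\mathcal S(B)$ and a nonzero $w\ge0$ with

$$A^Tw=C^Tw=:s\ge0.$$

For every $x$,

$$w^T(Ax-C|x|)=s^T(x-|x|)\le0<w^T\mathbf 1.$$

Thus d) fails. $\square$

By Theorem 4.2 ii) and iv), this contains [5, Theorem 5.5]. Statement b) is a semidefinite feasibility problem in $2n$ unknowns, and it does not involve the splitting.

The next corollary needs no optimization over scalings. Its linear counterpart is the stability radius formula for positive systems [6].

**Corollary 5.4.** *Let $A$ be an $M$-matrix, let $(D_1,L_1)$ be admissible, and let $0<\beta<\sigma_{\min}(A)$. The equation*

$$\sigma_{\min}(\lambda M-N)=\beta$$

*has exactly one root $q_\beta$ in $(\rho_0,1)$. For every $B$ with $\|B\|_2\le\beta$, Algorithm 1 converges with asymptotic factor at most $q_\beta$. This factor is attained for some such $B$, $b$ and $x^{(0)}$.*

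**Proof.** By (9), $0\le K_{\lambda'}\le(\lambda/\lambda')K_\lambda$ for $\lambda'>\lambda>\rho_0$. So the continuous function $\sigma_{\min}(\lambda M-N)$ is strictly increasing for $\lambda>\rho_0$. It vanishes at $\rho_0$ and exceeds $\beta$ at $1$, which gives the unique root.

For $\lambda>q_\beta$ we have $\mu(\lambda M-N,B)\le\beta\|K_\lambda\|_2<1$. Hence $q\le q_\beta$ by Theorem 5.2 iii), and Theorem 5.3 applies.

Since $K_{q_\beta}\ge0$, it has nonnegative unit singular vectors $y,\xi$ with $K_{q_\beta}y=\xi/\beta$. For $B=\beta y\xi^T$, $b=0$ and $x^{(0)}=\xi$, the iterates are $q_\beta^k\xi$. $\square$

Conditions (4) and (5) depend on the splitting. They are covered by applying the same argument to $M^{-1}B$.

**Corollary 5.5.** *Let $A=M-N$ be any splitting of any real square matrix, and put $H=|M^{-1}N|$. Suppose that*

$$\rho(H)<1\qquad\text{and}\qquad\mu(I-H,\,M^{-1}B)<1. \tag{15}$$

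*Then (1) has a unique solution, and (2) converges to it from every $x^{(0)}$. Condition (15) follows from (4). For a regular splitting, it also follows from (3) and from (5).*

**Proof.** The pair $(I,H)$ is a regular splitting of $I-H$, and $(I-H)^{-1}\ge0$. By continuity, $\mu(\lambda I-H,M^{-1}B)<1$ for some $\lambda\in(\rho(H),1)$. With $e=x-x'$ and $d=|x|-|x'|$, we have

$$|F_B(x)-F_B(x')|\le H|e|+|M^{-1}Bd|.$$

Lemma 5.1 therefore shows that $F_B$ is a contraction.

Condition (4) gives $\rho(H)<1$. It then implies (15) by Theorem 4.2 ii) and iv), applied to $I-H$ and $M^{-1}B$.

For a regular splitting, (3) implies (4), and $H=M^{-1}N$. Under (5) we have $\|H\|_2<1$ and

$$\mu(I-H,M^{-1}B)\le\frac{\|M^{-1}B\|_2}{1-\|H\|_2}<1.\qquad\square$$

**Remark 5.6.** Since $|M^{-1}(N+C)|\le T$ for $C\in\mathcal S(B)$, we always have $q\le\rho(T)$. If $B\ge0$, then $q=\rho(T)$, and (3) cannot be weakened. Indeed, suppose that $\tau=\rho(BA^{-1})\ge1$, and let $w\ge0$ be a left Perron vector of $BA^{-1}$. Then $w^TA=\tau^{-1}w^TB\ge0$, and

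$$w^T(Ax-B|x|)=w^TA(x-\tau|x|)\le0.$$

So (1) has no solution for $b=\mathbf 1$.

### 5.1 Convergence comparison with AOR and SOR

The comparison in [5] is between the upper bounds $\rho(T)$, and it concerns convergent methods only under (3). We compare the attained worst-case factors, throughout the range $\mu(A,B)<1$. For $B=0$ the result reduces to Varga's comparison theorem [18].

**Theorem 5.7.** *Let $A^{-1}\ge0$ and $\mu(A,B)<1$. Let $A=M-N=M'-N'$ be regular splittings with $N\le N'$, and let $q,q'$ be their factors (13). Then $q\le q'<1$. If $A^{-1}>0$ and $N\ne N'$, then $q<q'$.*

**Proof.** Both factors are less than one by Theorem 5.2 iii). Take $C$ and $\xi$ from Theorem 5.2 ii) for the splitting $(M,N)$. Substituting $M=A+N$ gives

$$q\xi=A^{-1}\big((1-q)N\xi+C\xi\big)\le A^{-1}\big((1-q)N'\xi+C\xi\big). \tag{16}$$

We claim that $q'\ge\lambda$ whenever $0<\lambda<1$ and

$$\lambda\xi\le A^{-1}\big((1-\lambda)N'\xi+C\xi\big). \tag{17}$$

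Suppose instead that $q'<\lambda$. Then $\rho(M'^{-1}N')<\lambda$. By Theorem 2.2, the nonnegative matrix

$$G=\frac{1-\lambda}{\lambda}A^{-1}N'$$

has $\rho(G)<1$, so $(I-G)^{-1}\ge0$. Since $\lambda M'-N'=\lambda A(I-G)$, inequality (17) yields

$$0\le\xi\le(\lambda M'-N')^{-1}C\xi.$$

By Lemma 2.4, for all positive diagonal $V,W$,

$$\|V\xi\|_2\le\|V(\lambda M'-N')^{-1}W^{-1}\|_2\,\|WBV^{-1}\|_2\,\|V\xi\|_2.$$

Hence $\mu(\lambda M'-N',B)\ge1$. This contradicts Theorem 5.2 iii) and proves the claim.

If $q>0$, the claim with $\lambda=q$ gives $q\le q'$. If $q=0$, this inequality is trivial.

Now let $A^{-1}>0$ and $N\ne N'$. Then $A^{-1}N'$ has a positive diagonal entry, so $q'\ge\rho(M'^{-1}N')>0$ by Theorem 2.2. This settles the case $q=0$.

If $q>0$, the vector $(1-q)N\xi+C\xi$ is nonnegative and nonzero, so (16) gives $\xi>0$. It follows that $A^{-1}(N'-N)\xi>0$, and the inequality in (16) is strict in every component. Thus (17) holds for some $\lambda\in(q,1)$, and $q'\ge\lambda>q$. $\square$

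**Corollary 5.8.** *Let $A$ be an $M$-matrix with $\mu(A,B)<1$. Let $0\le r\le\omega\le1$ and $\omega>0$, and suppose that the diagonal matrix $D_1$ and the matrix $L_1$ satisfy*

$$0\le D_1\le\Big(\frac1\omega-1\Big)D,\qquad0\le L_1\le\Big(1-\frac r\omega\Big)L.$$

*Then the worst-case factor of Algorithm 1 on $\mathcal S(B)$ is at most that of the AOR method, or of the SOR method when $r=\omega$. It is strictly smaller if $A$ is irreducible and $(D_1,L_1)$ differs from (8). Among all admissible pairs, $D_1=L_1=0$ gives the smallest factor.*

**Proof.** Apply Theorem 5.7 to the splittings (7). $\square$

### 5.2 Optimality of the criterion

Call a set $\mathcal B\subseteq\mathbb R^{n\times n}$ *sign-invariant* if $S_1BS_2\in\mathcal B$ for all $B\in\mathcal B$ and all signature matrices $S_1,S_2$. Entrywise boxes $\{B:|B|\le B_0\}$ are convex and sign-invariant. So are the balls centered at zero of all operator norms induced by absolute vector norms. The next theorem limits what any condition of this kind can achieve, for any method.

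**Theorem 5.9.** *Let $A$ be an $M$-matrix, and let $\mathcal B$ be a convex, sign-invariant set. Suppose that $Ax-B|x|=\mathbf 1$ is solvable for every $B\in\mathcal B$. Then:*

*i) $\mu(A,B)<K_G$ for all $B\in\mathcal B$. Hence Algorithm 1 converges for every matrix in $K_G^{-1}\mathcal B$, every admissible pair, every $b$ and every $x^{(0)}$.*

*ii) In the bound $\mu(A,B)<K_G$, no smaller constant is valid for all $n$, $A$ and $\mathcal B$.*

*iii) In the convergence statement, $K_G^{-1}$ cannot in general be replaced by a number greater than $1/\sqrt2$.*

**Proof.** i) We have $B\circ st^T=\operatorname{diag}(s)B\operatorname{diag}(t)$. Theorem 2.5 therefore gives $\mathcal S(B/K_G)\subseteq\mathcal B$ for every $B\in\mathcal B$. Thus statement d) of Theorem 5.3 holds for $B/K_G$, and so do a) and c).

ii) Let $0<\kappa<K_G$. By the minimality of $K_G$, there are $n$, $B$ and $C\in\mathcal S(B)$ with

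$$\|B\|_{\infty\to1}<1,\qquad\mathbf 1^TC\mathbf 1>\kappa.$$

Put $J=\mathbf 1\mathbf 1^T$. For $\varepsilon>0$, the matrix

$$A=(J+\varepsilon I)^{-1}=\frac1\varepsilon\Big(I-\frac{J}{n+\varepsilon}\Big)$$

is an $M$-matrix. The set $\mathcal B=\{E:(1+\varepsilon)\|E\|_{\infty\to1}<1\}$ is convex and sign-invariant, and it contains $B$ when $\varepsilon$ is small.

The entries of $A^{-1}$ lie in $[0,1+\varepsilon]$. Hence $x\mapsto A^{-1}(E|x|+b)$ is a contraction in the maximum norm for every $E\in\mathcal B$, and the solvability hypothesis holds. On the other hand, by (10),

$$\mu(A,B)\ge\rho\big((J+\varepsilon I)C\big)\longrightarrow\mathbf 1^TC\mathbf 1>\kappa\qquad(\varepsilon\to0).$$

iii) This is shown in Example 6.1. $\square$

## 6 Examples and comparisons

In the two examples, $A=I-U$, where $U$ has ones on the first superdiagonal and zeros elsewhere. Thus $A^{-1}$ is the upper triangular matrix of ones. We take $D_1=L_1=0$, so that $M=I$ and $N=U$. Conditions (3) and (4) then coincide, and (5) never holds because $\|U\|_2=1$.

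**Example 6.1.** Let $n=5$ and $t>0$. Let $B_t$ have the entries

$$b_{33}=t,\qquad b_{31}=b_{51}=b_{53}=-t,$$

and zeros elsewhere.

Suppose that $C$ vanishes outside these four positions. Then only columns 1 and 3 of $A^{-1}C$ can be nonzero, and rows 1 and 3 both equal $\mathbf 1^TC$. Hence $\rho(A^{-1}C)=|\mathbf 1^TC\mathbf 1|$. By (10),

$$\rho(A^{-1}|B_t|)=4t,\qquad\mu(A,B_t)=t\max_{\|v_1\|_2,\|v_3\|_2\le1}\big(\|v_3-v_1\|_2+\|v_3+v_1\|_2\big)=\sqrt8\,t.$$

So (3) gives convergence for $t<1/4$, while Theorem 5.3 gives it for $t<1/\sqrt8$.

The method fails at the new endpoint for $B_t$ itself. The characteristic polynomial of $U+B_t$ is

$$z^5-t(z^4-2z^2-1),$$

which vanishes at $\zeta=e^{i\pi/4}$ when $t=1/\sqrt8$. Let $\phi$ be a corresponding eigenvector, and take $b=(A-B_t)\mathbf 1$. For small $\varepsilon>0$, the vectors

$$x^{(k)}=\mathbf 1+\varepsilon\operatorname{Re}(\zeta^k\phi)$$

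are positive, and hence they satisfy (2). They form a nonconstant periodic sequence.

Now let $t<1/2$, and let $\mathcal B_t$ be the convex hull of the matrices $S_1B_tS_2$. Every $C\in\mathcal B_t$ satisfies

$$|\mathbf 1^TCy|\le2t\max(|y_1|,|y_3|)\qquad\text{for all }y\in\mathbb R^5.$$

Components 1 and 3 of $x=A^{-1}(C|x|+b)$ therefore form a contractive fixed point equation for $(x_1,x_3)$, and they determine the other components. So the AVE is uniquely solvable throughout $\mathcal B_t$.

Given $\theta>1/\sqrt2$, choose $t=1/(\theta\sqrt8)<1/2$. Then $\theta\mathcal B_t$ contains $B_{1/\sqrt8}$, for which the method fails. This proves Theorem 5.9 iii).

**Example 6.2.** Let $H_n$ be a Hadamard matrix of order $n\ge2$, and let $B=tH_n/\sqrt n$ with $t>0$. Then

$$\|B\|_2=t,\qquad\rho(A^{-1}|B|)=\frac{t\sqrt n\,(n+1)}2.$$

The eigenvalues of the tridiagonal matrix $A^TA$ are $4\sin^2\frac{(2j-1)\pi}{4n+2}$, for $j=1,\dots,n$. Corollary 5.4 therefore gives convergence for

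$$t<2\sin\frac{\pi}{4n+2}.$$

This interval is asymptotically $\frac\pi4\sqrt n$ times as long as the one given by (3) or (4).

Table 1 summarizes both examples.

**Table 1:** Values of $t$ for which convergence is guaranteed.

| Condition | Example 6.1 | Example 6.2 |
|---|---|---|
| (3), (4) | $t<1/4$ | $t<\dfrac{2}{\sqrt n\,(n+1)}$ |
| (5) | none | none |
| This paper | $t<1/\sqrt8$ (fails at the endpoint) | $t<2\sin\dfrac{\pi}{4n+2}$ |

The factor $\sqrt n$ in Theorem 4.2 ii) is attained as well. Keep the matrix $B$ of Example 6.2, and let $A$ be any symmetric $M$-matrix with $A\mathbf 1=\sigma\mathbf 1$. Then $\sigma_{\min}(A)=\sigma$ and $\rho(A^{-1}|B|)=t\sqrt n/\sigma$. Theorem 4.2 i) and ii) give $\mu(A,B)=t/\sigma$.

## 7 Conclusion

For an $M$-matrix $A$, the MTS method converges for all admissible auxiliary matrices under the single condition $\mu(A,B)<1$. This condition contains both $\rho(T)<1$ and $\sigma_{\max}(B)<\sigma_{\min}(A)$, and it is necessary and sufficient on the family $\mathcal S(B)$. On that family the worst-case convergence factor is exactly $q$, and under the condition it does not increase when the auxiliary matrices decrease.

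The best universal factor in the convergence statement of Theorem 5.9 lies between $1/K_G$ and $1/\sqrt2$. We have not determined its exact value.

## References

[1] G. Bennett, Schur multipliers, *Duke Math. J.*, 44 (1977), 603–639.

[2] H. Bercovici, C. Foias and A. Tannenbaum, Structured interpolation theory, *Oper. Theory Adv. Appl.*, 47 (1990), 195–220.

[3] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia (1994).

[4] M. Colombino and R. S. Smith, A convex characterization of robust stability for positive and positively dominated linear systems, *IEEE Trans. Automat. Control*, 61 (2016), 1965–1971.

[5] A. Fakharzadeh J. and N. N. Shams, An efficient algorithm for solving absolute value equations, *J. Math. Ext.*, 15 (3) (2021), (4)1–23.

[6] D. Hinrichsen and N. K. Son, Stability radii of positive discrete-time systems under affine parameter perturbations, *Int. J. Robust Nonlinear Control*, 8 (1998), 1169–1188.

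[7] W. B. Johnson and L. Jones, Every $L_p$ operator is an $L_2$ operator, *Proc. Amer. Math. Soc.*, 72 (1978), 309–312.

[8] C. X. Li, A preconditioned AOR iterative method for the absolute value equations, *Int. J. Comput. Methods*, 14 (2017).

[9] X. Li and C. Chen, A generalization of the Newton-based matrix splitting iteration method for generalized absolute value equations, arXiv:2309.09520.

[10] X. Li, C. Chen and D. Han, A generalization of the relaxation-based matrix splitting iterative method for solving the system of generalized absolute value equations, arXiv:2312.10891.

[11] T. Luo, J. Liu, C. Chen, L. Chen and C. Ma, A generalization of the Gauss-Seidel iteration method for generalized absolute value equations, arXiv:2505.01293.

[12] O. L. Mangasarian, Absolute value programming, *Comput. Optim. Appl.*, 36 (2007), 43–53.

[13] A. Packard and J. Doyle, The complex structured singular value, *Automatica*, 29 (1993), 71–109.

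[14] G. Pisier, Grothendieck's theorem, past and present, *Bull. Amer. Math. Soc.*, 49 (2012), 237–323.

[15] A. Rantzer, On the Kalman–Yakubovich–Popov lemma for positive systems, *IEEE Trans. Automat. Control*, 61 (2016), 1346–1349.

[16] J. Rohn, A theorem of the alternatives for the equation $Ax+B|x|=b$, *Linear Multilinear Algebra*, 52 (2004), 421–426.

[17] T. Tanaka and C. Langbort, The bounded real lemma for internally positive systems and H-infinity structured static state feedback, *IEEE Trans. Automat. Control*, 56 (2011), 2218–2223.

[18] R. S. Varga, *Matrix Iterative Analysis*, Springer, Berlin (2000).

[19] S. L. Wu and C. X. Li, A note on unique solvability of the absolute value equation, *Optim. Lett.*, 14 (2020), 1957–1960.

[20] H. Y. Zhou, S. L. Wu and C. X. Li, Newton-based matrix splitting method for generalized absolute value equation, *J. Comput. Appl. Math.*, 394 (2021), 113578.
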